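\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\ttau}{\tilde{\tau}}
\newcommand{\htau}{\hat{\tau}}
\newcommand{\BP}{\mathrm{BP}}
\newcommand{\SBP}{\textsc{StreamBP}}

\title{A Short Analysis of Streaming Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In streaming community detection, the vertices of a network arrive one by one, and each arrival
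may trigger updates only within distance $R$. Wu et al.\ (2021) proved that, in the sparse
symmetric block model with two communities, streaming belief propagation is asymptotically at
least as accurate as offline belief propagation of the same radius. We give a short,
self-contained proof, valid for any number of communities. The main difficulty is to bound how
far information travels. We settle it with one inequality: the number of walks of length $\ell$
in a graph is at most the sum of the $\ell$-th powers of its degrees. The same estimate gives
short proofs of the impossibility results of Wu et al.
\end{abstract}

\section{Introduction}

Community detection is the task of recovering hidden vertex labels from a graph whose edges are
correlated with them. In the sparse stochastic block model, the reference algorithm is belief
propagation (BP) \cite{DKMZ11}. Without side information, local algorithms do no better than
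guessing in the symmetric model \cite{KMS16}. With two communities and noisy observations of the
labels, BP of large radius is optimal \cite{MX16,YP22}.

Wu, Bateni, Linhares, Gon\c{c}alves de Almeida, Montanari, Norouzi-Fard and Tardos \cite{WBL21}
studied this problem when the vertices arrive in random order. Their algorithm, \SBP, refreshes
only messages within distance $R$ of the new vertex. Their main theorem says that it is
asymptotically at least as accurate as offline BP of radius $R$. The obstacle is that successive
updates relay information, so an estimate may depend on distant vertices and on cycles.

The proof in \cite{WBL21}, the only one we know, first passes to a Galton--Watson tree. It then
projects each sequence of relays onto a geodesic, estimates the conditional sizes of the side
branches, and sums over projections using Stirling's formula. A further induction, over
algorithms of larger radius and messages taken at random times, identifies the output as a
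posterior. The accuracy of offline BP is imported from \cite{MX16}. We keep the outline of that
proof, which is to localize the output and then recognize it as a posterior, and simplify both
steps. Theorems are numbered as in \cite{WBL21}. Our contributions are the following.

\medskip
\noindent\emph{Locality by counting walks.}
A sequence of $\ell$ relays is a walk in the graph that joins vertices at distance at most $2R$.
Its vertices arrive in the right order with probability at most $1/\ell!$. If $D(x)$ is the size
of the $2R$-ball at $x$, there are at most $\sum_x D(x)^\ell$ walks. So the expected number of
such sequences per vertex is at most $\E D^\ell/\ell!\le 2^{-\ell}\,\E e^{2D}$. This argument
does not need the graph to be tree-like, and it treats all $n$, all $R$ and any number of
communities at once.

\medskip
\noindent\emph{Streaming BP against local algorithms.}
On a tree, we record the set of vertices that each message has heard from. Looking at the last
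arrival on a path shows that each estimate has heard from its whole $R$-ball. Hence \SBP\ is at
least as accurate as \emph{every} $R$-local algorithm, and offline BP needs no separate
analysis. This is Theorem~\ref{thm:main}. Its complete proof consists of
Appendices~\ref{app:lemmas} and~\ref{app:bp}.

\medskip
\noindent\emph{Summary statistics by a union bound.}
As a by-product we reprove the impossibility theorem of \cite{WBL21} for algorithms that also
read global averages, assuming that the initial states have finite mean. The trajectory of the
averages is close to one of boundedly many deterministic trajectories, and each of these gives
an algorithm with purely local updates. We never need to show that the averages concentrate.

\medskip
The ingredients have a long history. The factor $1/\ell!$ for monotone paths is standard for
random greedy algorithms \cite{NO08,GG08,KMMS19}. Related locality results are known for online
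algorithms \cite{MRVX12,RV14} and for particle systems on graphs of unbounded degree
\cite{GR22,GM24}. The walk inequality is a case of a theorem of Sidorenko \cite{Sid94}; see also
\cite{FG09}. We include its random walk proof, in the manner of \cite{LP17}. Finally, sequences
with steps of length at most $2R$, and the moments of $D$, already occur in
\cite[Appendix~F]{WBL21}, where they control error propagation for summary statistics. Our
observation is that, with the walk inequality, they prove locality itself.

\section{Streaming block model}

Fix integers $k\ge2$ and $R\ge1$, reals $a,b\ge0$, and $\alpha\in[0,(k-1)/k]$. Put $W_{ss}=a$ and
$W_{ss'}=b$ for $s\ne s'$. Let $c=\max(a,b)$ and $\bar d=(a+(k-1)b)/k$. For $n\ge c$, the model
$\mathrm{StSSBM}(n,k,a,b,\alpha)$ is generated as follows.
\begin{enumerate}
\item The labels $\tau(v)$, $v\in[n]$, are independent and uniform on $[k]$.
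\item Given $\tau$, each pair $\{x,y\}$ is an edge of $G$ independently with probability
$W_{\tau(x)\tau(y)}/n$.
\item Given $\tau$ and $G$, the noisy labels $\ttau(v)$ are independent with laws
$q(\,\cdot\mid\tau(v))$, where $q(s\mid s)=1-\alpha$ and $q(s'\mid s)=\alpha/(k-1)$ for $s'\ne s$.
\item The vertices arrive in an independent uniformly random order $v(1),\dots,v(n)$.
\end{enumerate}
There is \emph{no side information} when $\alpha=(k-1)/k$.

\subsection{Definitions and notation}

Write $t(x)$ for the arrival time of $x$, and $G(t)=(V(t),E(t))$ for the subgraph induced by the
first $t$ arrivals. Let $V_r^t(v)$ be the set of vertices within distance $r$ of $v$ in $G(t)$,
and $\Ball_r^t(v)$ the subgraph it induces, rooted at $v$. We omit the superscript when $t=n$.
Distance in $G$ is denoted by $d$.

To allow randomized algorithms, we give each vertex and edge an independent uniform seed. Names,
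arrival times, noisy labels and seeds are called \emph{marks}, and subgraphs always carry their
marks. All algorithms may depend on $n$. If $\cA$ has final estimates $\cA(v)\in[k]$, its
accuracy is
\[
Q_n(\cA)=\E\max_\pi X_\pi(\cA),\qquad
X_\pi(\cA)=\frac1n\sum_{v}\ind\{\cA(v)=\pi(\tau(v))\},
\]
where $\pi$ ranges over the permutations of $[k]$.

\section{Local streaming algorithms}

Let $\cV_v^t$ be the set of vertices whose data can have reached $v$ by time $t$. That is,
$\cV_v^0=\{v\}$ and
\[
\cV_v^t=\bigcup_{v'\in V_R^t(v(t))}\cV_{v'}^{t-1}\quad\text{if }v\in V_R^t(v(t)),
\qquad \cV_v^t=\cV_v^{t-1}\quad\text{otherwise}.
\]
Let $\cG_v^t$ be the subgraph of $G(t)$ induced by $\cV_v^t$, rooted at $v$.

\begin{definition}[Local and local streaming algorithms]
An algorithm $\cA$ is \emph{$R$-local} if $\cA(v)$ is a function of $\Ball_R(v)$. It is
\emph{$R$-local streaming} if its estimate at $v$ at each time $t$ is a function of $\cG_v^t$.
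\end{definition}

The following is a quantitative form of \cite[Theorem~1]{WBL21}.

\begin{theorem}\label{thm:local}
Let $u$ be an independent uniform vertex. There is $C=C(R,c)$ such that, for all $n$ and
$\ell\ge1$ and with $r=2R\ell$, both of the following hold with probability at least
$1-C2^{-\ell}$:
\begin{enumerate}
\item $\cG_u^n\subseteq\Ball_r(u)$;
\item every $v$ with $u\in\cV_v^n$ lies in $V_r(u)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:trivial}
Without side information, $Q_n(\cA)\to1/k$ for every $R$-local streaming algorithm $\cA$.
\end{corollary}

\section{Algorithms with summary statistics}

Call vertices and edges \emph{cells}. An algorithm with summary statistics stores a vector
$w_i^t\in\RR^m$ in each cell $i$, with $m$ fixed. Initial states are drawn independently, using
the seeds, from fixed laws $P_w$ for vertices and $P_e$ for edges. Let $\bar w^t\in\RR^{2m}$
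consist of the average state over $V(t)$ and the average state over $E(t)$, an empty average
being zero. At time $t$, the ball $\Ball_R^t(v(t))$ determines a set $A_t$ of at most
$C_{\rm act}$ of its cells. Only these cells change, according to
\begin{equation}\label{eq:summary}
w_i^t=F_i^t\big((w_j^{t-1})_{j\in A_t},\,\bar w^{t-1}\big),\qquad i\in A_t .
\end{equation}
The final estimate is $\cA(v)=\htau(w_v^n+\varepsilon U_v)$. Here $\htau:\RR^m\to[k]$ is
measurable, and the $U_v$ are uniform on $[-1,1]^m$ and independent of each other and of
everything else.

\begin{theorem}\label{thm:summary}
Suppose that the maps $F_i^t$ are bounded by $L$ and $L$-Lipschitz, that $L$ and $C_{\rm act}$
do not depend on $n$, and that $P_w,P_e$ have finite means. Without side information,
$Q_n(\cA)\to1/k$ for every $\varepsilon>0$.
\end{theorem}

No moment condition is stated in \cite[Theorem~2]{WBL21}, although the proof there takes
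expectations of the averages and treats all states as bounded. We make no claim for initial laws
without a mean.

\section{Streaming belief propagation}

A message $m_{x\to y}$ is a probability vector on $[k]$. For a family of messages $(m_i)$ and a
noisy label $\tilde s$, define a probability vector by
\begin{equation}\label{eq:bp}
\BP\big((m_i);\tilde s\big)(s)\ \propto\ q(\tilde s\mid s)\prod_i\sum_{s'}W_{ss'}m_i(s')
\ =\ q(\tilde s\mid s)\prod_i\big(b+(a-b)m_i(s)\big).
\end{equation}
To \emph{update} $x\to y$ is to set
$m_{x\to y}\gets\BP((m_{z\to x})_{z\in\partial x\setminus\{y\}};\ttau(x))$, where $\partial x$
is the current set of neighbors of $x$. When $v(t)$ arrives, \SBP\ does the following.
\begin{enumerate}
\item It updates $x\to v(t)$ for each neighbor $x$ of $v(t)$.
\item For $j=1,\dots,R$ in turn, and each $y$ at distance $j$ from $v(t)$ in $G(t)$, it updates
$x\to y$ for one neighbor $x$ of $y$ at distance $j-1$. Any rule based on $\Ball_R^t(v(t))$ may
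select $x$.
\end{enumerate}
At the end it forms $m_v=\BP((m_{z\to v})_{z\in\partial v};\ttau(v))$ and outputs
$\cA_R(v)=\arg\max_s m_v(s)$, with a fixed rule for ties. The normalizing constants are almost
surely positive because, by induction, $m_{x\to y}(\tau(x))>0$.

Offline BP, denoted by $\cA_R^{\rm off}$, starts from $m_{x\to y}=\BP(\emptyset;\ttau(x))$,
updates all messages of $G$ in parallel $R-1$ times, and forms its estimates in the same way. It
is $R$-local, and we use nothing else about it.

\begin{theorem}\label{thm:main}
Under $\mathrm{StSSBM}(n,k,a,b,\alpha)$, every $R$-local algorithm $\cB$ satisfies
\[
\liminf_{n\to\infty}\big(Q_n(\cA_R)-Q_n(\cB)\big)\ge0 .
\]
In particular, this holds for $\cB=\cA_R^{\rm off}$.
\end{theorem}

Theorem~3 of \cite{WBL21} is the case $k=2$, $\cB=\cA_R^{\rm off}$. The optimality corollary of
that paper is deduced from this case and from the results of \cite{MX16} on offline BP. We do not
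repeat that deduction.

\appendix

\section{Technical lemmas}\label{app:lemmas}

Throughout the appendices, $u$ is a uniform vertex independent of everything else.

\subsection{The limiting tree}

Let $T_r$ be a Galton--Watson tree with root $o$ and $\mathrm{Poisson}(\bar d)$ offspring, cut at
depth $r$. The label $\tau(o)$ is uniform, and a child of a vertex with label $s$ has label $s'$
with probability $W_{ss'}/(k\bar d)$. Noisy labels and seeds are drawn as in $G$. Names and
arrival times are independent and uniform on $[n]$. A repeated name or time has probability
$o(1)$, and on that event we let all algorithms output $1$.

The first lemma is standard (compare \cite{MNS15}).

\begin{lemma}\label{lem:lln}
Fix $r$, and let $f_n$ be $[0,1]$-valued functions of a rooted graph with its marks and true
labels. Then $\frac1n\sum_v f_n(\Ball_r(v))-\E f_n(T_r)\to0$ in $L^2$.
\end{lemma}

\begin{proof}
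Let $u'$ be a second independent uniform vertex. We couple $(\Ball_r(u),\Ball_r(u'))$ with two
independent copies of $T_r$ so that they agree with probability $1-o(1)$. The average then has
first moment $\E f_n(T_r)+o(1)$ and second moment $(\E f_n(T_r))^2+o(1)$, as required.

Condition on $\tau$. We may assume that each community has size $(1+o(1))n/k$, so the labels of
$u,u'$ are asymptotically independent and uniform. Fix $K$ and explore both balls breadth first.
While at most $K$ vertices have been found, a vertex with label $s$ has
$\mathrm{Bin}((1+o(1))n/k,W_{ss'}/n)$ new neighbors with label $s'$, independently over $s'$.
These laws converge in total variation to $\mathrm{Poisson}(W_{ss'}/k)$, which gives the offspring
law of $T_r$. The probability that $u=u'$, or that a further edge joins two of the vertices found,
is $O(K^2/n)$. Noisy labels and seeds can be taken equal on both sides. By symmetry, the names and
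the times in $G$ are two independent samples without replacement from $[n]$, which is within
$O(K^2/n)$ of sampling with replacement. Since $T_r$ is finite, we conclude by letting
$n\to\infty$ and then $K\to\infty$.
\end{proof}

\subsection{Counting chains}

\begin{definition}[Chain]
Two vertices, possibly equal, are \emph{close} if their distance in $G$ is at most $2R$. A
\emph{walk} of length $\ell$ is a sequence $x_0,\dots,x_\ell$ in which consecutive vertices are
close. We call $(x_1,\dots,x_\ell)$ a \emph{backward chain} from $x_0$ if moreover
$t(x_1)>\dots>t(x_\ell)$, and a \emph{forward chain} from $x_0$ if $t(x_1)<\dots<t(x_\ell)$.
\end{definition}

Initial segments of chains are chains. The next lemma is the key estimate.

\begin{lemma}\label{lem:chains}
For each $\theta>0$ there is $C_\theta=C_\theta(R,c)$ such that, for all $n$ and $\ell\ge1$, the
expected number of backward chains of length $\ell$ from $u$ is at most $C_\theta\theta^{-\ell}$.
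The same holds for forward chains.
\end{lemma}

\begin{proof}
Fix $G$, and put $D(x)=|V_{2R}(x)|$ and $N=\sum_xD(x)$. Let $Y_0$ have law $D(\cdot)/N$, and let
$Y_{i+1}$ be a uniform vertex close to $Y_i$. Closeness is symmetric, so all the $Y_i$ have the
same law. A given walk $x_0,\dots,x_\ell$ has probability $1/(N D(x_1)\cdots D(x_{\ell-1}))$. By
H\"older's inequality, the number of walks of length $\ell$ is therefore
\[
N\,\E\big[D(Y_1)\cdots D(Y_{\ell-1})\big]\le N\,\E\big[D(Y_0)^{\ell-1}\big]=\sum_xD(x)^\ell .
\]
The order is independent of $G$, so each walk gives a chain of the specified direction with
probability at most $1/\ell!$. Averaging over $G$, the expected number of such chains from $u$ is
at most
\[
\E D(u)^\ell/\ell!\le\theta^{-\ell}\,\E e^{\theta D(u)} .
\]
By breadth-first search, $D(u)$ is stochastically dominated by the total size of generations
$0,\dots,2R$ of a branching process with $\mathrm{Bin}(n,c/n)$ offspring. Let $\varphi_j$ be the
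moment generating function at $\theta$ of the total size of generations $0,\dots,j$. Then
$\varphi_0=e^\theta$ and
$\varphi_{j+1}=e^\theta(1+c(\varphi_j-1)/n)^n\le e^{\theta+c\varphi_j}$. So $\varphi_{2R}$ is
bounded uniformly in $n$.
\end{proof}

\subsection{Running an algorithm inside a ball}

\begin{definition}[Update scheme]
An \emph{update scheme} keeps a state on each vertex and edge, initially a function of its marks.
When a vertex $x$ arrives, the \emph{step of $x$} replaces the states in $\Ball_R^{t(x)}(x)$ by a
function of those states and of that ball.
\end{definition}

A scheme can be run on an induced subgraph alone, with the vertices keeping their arrival times.

\begin{lemma}\label{lem:restrict}
Let $r=2R\ell$. With probability at least $1-C_2\,2^{-\ell}$, every update scheme gives the same
final state at $u$ when run on $G$ and when run on $\Ball_r(u)$.
\end{lemma}

\begin{proof}
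By Lemma~\ref{lem:chains}, we may assume that there is no backward chain of length $\ell$ from
$u$. Let $A$ be the set of vertices on backward chains from $u$. It contains all vertices close to
$u$, and with each $x$ it contains all earlier vertices close to $x$. Every $x\in A$ has
$d(u,x)\le2R(\ell-1)$, so its step uses the same ball in both runs.

In either run, each state read by the step of $x$ is initial, or was written by the step of an
earlier vertex close to $x$. By induction on arrival time, the steps of vertices in $A$ write the
same values in both runs. Only such steps write at $u$.
\end{proof}

\section{Analysis of local streaming algorithms}\label{app:local}

\subsection{Proof of Theorem~\ref{thm:local}}

We claim that if $y\in\cV_v^t\setminus\{v\}$, then there is a backward chain $(x_1,\dots,x_j)$
from $v$ with $t(x_1)\le t$, $d(v,x_1)\le R$ and $d(x_j,y)\le R$. Use induction on $t$. We may
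assume that $v\in V_R^t(v(t))$, so $y\in\cV_{v'}^{t-1}$ for some $v'\in V_R^t(v(t))$. If $y=v'$,
take the chain $(v(t))$. Otherwise put $v(t)$ in front of the chain for $v'$ and $y$.

Such a chain has $d(v,y)\le2Rj$, and its reverse is a forward chain from $y$. So if the first
property fails, there is a backward chain of length $\ell$ from $u$. If the second fails, there is
a forward one. Apply Lemma~\ref{lem:chains} with $\theta=2$. \qed

\subsection{Proof of Corollary~\ref{cor:trivial}}

We prove a version for randomized estimates, which is used again in Appendix~\ref{app:summary}.

\begin{lemma}\label{lem:trivial}
Assume that there is no side information. Let $p_v$ be a probability vector on $[k]$ that is a
function of $\cG_v^n$, or of the final state at $v$ of an update scheme. Both the function and the
scheme may depend on $n$. Then $\frac1n\sum_vp_v(\pi(\tau(v)))\to1/k$ in $L^1$ for each
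permutation $\pi$.
\end{lemma}

\begin{proof}
Let $r=2R\ell$, and let $p'_v$ be the vector computed on $\Ball_r(v)$ alone. By
Lemma~\ref{lem:restrict}, $\P(p_u\ne p'_u)\le C_2\,2^{-\ell}$. This covers functions of $\cG_u^n$
too, because the sets $\cV_v^t$ form an update scheme and equal sets induce equal subgraphs. In
$T_r$, the root label is uniform and independent of the shape and the marks, so
$\E p'_o(\pi(\tau(o)))=1/k$. Apply Lemma~\ref{lem:lln} and let $\ell\to\infty$.
\end{proof}

The corollary follows by taking $p_v$ to be the point mass at $\cA(v)$. \qed

\section{Analysis of algorithms with summary statistics}\label{app:summary}

All dimensions are bounded, so after enlarging $L$ we may use the maximum norm $|\cdot|$ and
assume $L\ge1$. Fix $\eta\in(0,1)$. A sequence $\sigma=(\sigma^0,\dots,\sigma^n)$ in $\RR^{2m}$
\emph{tracks} the run if $|\bar w^t-\sigma^t|\le\eta$ for all $t\ge\eta n$. Let $w(\sigma)$ denote
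the states obtained, from the same initial states, by putting $\sigma^{t-1}$ in place of
$\bar w^{t-1}$ in \eqref{eq:summary}. For deterministic $\sigma$ this is an update scheme.

\begin{lemma}\label{lem:cover}
There are deterministic sets $\Sigma_n$ of sequences, with $\sup_n|\Sigma_n|<\infty$, such that
for large $n$ some $\sigma\in\Sigma_n$ tracks the run with probability at least $1-\eta$.
\end{lemma}

\begin{lemma}\label{lem:stable}
For $n\ge1/\eta$ there are random variables $\Gamma_v\ge0$, with $\E\Gamma_u\le10C_{2L}\eta$,
such that $|w_v^n-w_v^n(\sigma)|\le\Gamma_v$ for all $v$ and all $\sigma$ that track the run.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:summary}}

Let $\phi_s(z)=\P(\htau(z+\varepsilon U_1)=s)$. Comparing two translates of a cube shows that
$\phi_s$ is $m/(2\varepsilon)$-Lipschitz. Fix $\pi$ and put
$H(w)=\frac1n\sum_v\phi_{\pi(\tau(v))}(w_v^n)$. Given everything except the $U_v$, the variable
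$X_\pi(\cA)$ has mean $H(w)$ and variance at most $1/n$. By Lemmas~\ref{lem:cover}
and~\ref{lem:stable}, for large $n$,
\[
\E\Big|H(w)-\frac1k\Big|\le\eta+\frac{5mC_{2L}\eta}{\varepsilon}
+\sum_{\sigma\in\Sigma_n}\E\Big|H(w(\sigma))-\frac1k\Big| .
\]
The sum has boundedly many terms, and the largest tends to zero by Lemma~\ref{lem:trivial}. Since
$\eta$ is arbitrary, $X_\pi(\cA)\to1/k$ in $L^1$ for each $\pi$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Let $Z^t$ list $|V(t)|$, $|E(t)|$, the sum of the vertex states and the sum of the edge states,
each divided by $n$. Let $M_i$ be $L$ plus the norm of the initial state of cell $i$. Then
$\max_t|Z^t|\le\frac1n\sum_iM_i$, which has bounded mean.

By the Cauchy--Schwarz inequality, any set of at most $\gamma n$ steps creates or updates at most
$(\gamma n\sum_v(C_{\rm act}+1+\deg v)^2)^{1/2}$ cells. This bound has mean $O(\sqrt\gamma\,n)$.
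The net change in $nZ^t$ due to cell $i$ is at most $2M_i$. Treating the cells with
$M_i>\gamma^{-1/4}$ separately, we get
\[
\E\max_{|t-t'|\le\gamma n}|Z^t-Z^{t'}|\le O(\gamma^{1/4})
+\frac2n\,\E\sum_iM_i\ind\{M_i>\gamma^{-1/4}\}.
\]
As $P_w$ and $P_e$ have finite means, this tends to zero with $\gamma$, uniformly in $n$.

The entries of $\bar w^t$ are ratios of entries of $Z^t$. For $t\ge\eta n$, the denominator $t/n$
is at least $\eta$. The edges are pairwise independent, so Chebyshev's inequality at time
$\lceil\eta n\rceil$ shows that, with probability $1-o(1)$, the denominator $|E(t)|/n$ is at least
$\eta^2\bar d/4$ for all such $t$. (If $\bar d=0$, the edge average is always zero.) By Markov's
inequality, there are thus constants $B,\gamma>0$ such that the following holds for large $n$ with
probability at least $1-\eta$: on $t\ge\eta n$, the sequence $\bar w^t$ is bounded by $B$ and
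varies by at most $\eta/2$ on intervals of length $\gamma n$. Let $\Sigma_n$ consist of the
sequences that are constant on each interval $[j\gamma n,(j+1)\gamma n)$, with entries in
$\eta\mathbb{Z}\cap[-B-\eta,B+\eta]$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Put $\eta_x=\eta$ if $t(x)\ge\eta n+1$, and $\eta_x=2$ otherwise. Suppose that $\sigma$ tracks the
run. Let $\Delta(x)$ be the largest difference between the values written by the step of $x$ in
the two runs. The Lipschitz bound in the first case, and the uniform bound in the second, give
\[
\Delta(x)\le L\eta_x+L\sum_{y\text{ close to }x,\ t(y)<t(x)}\Delta(y).
\]
The final difference at $v$ is at most the sum of $\Delta(x)$ over $x$ close to $v$. Iterating, it
is at most
\[
\Gamma_v:=\sum_{\ell\ge1}L^\ell\sum_{(x_1,\dots,x_\ell)}\eta_{x_\ell},
\]
where the inner sum is over backward chains from $v$. The set of arrival times of $\ell$ given
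vertices is independent of their relative order. It contains a time below $\eta n+1$ with
probability at most $2\ell\eta$. So, given $G$ and given that $(x_1,\dots,x_\ell)$ is a backward
chain, $\eta_{x_\ell}$ has mean at most $5\ell\eta$. Lemma~\ref{lem:chains} with $\theta=2L$ now
gives $\E\Gamma_u\le5\eta C_{2L}\sum_\ell\ell2^{-\ell}=10C_{2L}\eta$. \qed

\section{Analysis of streaming belief propagation}\label{app:bp}

For a finite tree $S$ with noisy labels and a vertex $x\in S$, let $\mu_{S,x}$ be the marginal at
$x$ of the probability measure on labelings $(s_y)_{y\in S}$ proportional to
\begin{equation}\label{eq:gibbs}
\prod_{y\in S}q(\ttau(y)\mid s_y)\prod_{\{y,z\}\in E(S)}W_{s_ys_z}.
\end{equation}

\begin{lemma}\label{lem:tree}
Run \SBP\ on a finite tree with root $o$, in any arrival order. Then $m_o=\mu_{S,o}$ for a subtree
$S$ that contains every vertex within distance $R$ of $o$. This subtree depends only on the tree
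and the order, and not on the noisy labels.
\end{lemma}

\begin{proof}
Whenever $x\to y$ is updated, also set
\[
S_{x\to y}\gets\{x\}\cup\bigcup_{z\in\partial x\setminus\{y\}}S_{z\to x},
\]
and at the end put $S=\{o\}\cup\bigcup_{z\in\partial o}S_{z\to o}$. These sets do not depend on
$\ttau$. By induction on the updates, they never shrink, $S_{x\to y}$ is a subtree containing $x$
on the side of the edge away from $y$, and $m_{x\to y}=\mu_{S_{x\to y},x}$. For the last
assertion, note that the sets $S_{z\to x}$ lie in different branches at $x$, so summing
\eqref{eq:gibbs} over each branch gives \eqref{eq:bp}. In the same way, $m_o=\mu_{S,o}$.

It remains to show that, for every path $z_0,\dots,z_j$ with $1\le j\le R$, we have
$z_j\in S_{z_1\to z_0}$ once all vertices of the path have been processed. Use induction on $j$,
and let $z_i$ be the last of them to arrive. Its step updates $z_{i+1}\to z_i$ if $i<j$. Since
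$i\le R$, it then updates $z_i\to z_{i-1},\dots,z_1\to z_0$ in this order if $i>0$. Each set in
this list absorbs the previous one, so it suffices that the first contains $z_j$. If $i\ge j-1$,
the first set is $S_{z_j\to z_{j-1}}$, which does. Otherwise the shorter path
$z_{i+1},\dots,z_j$ was completed earlier, and by induction
$z_j\in S_{z_{i+2}\to z_{i+1}}\subseteq S_{z_{i+1}\to z_i}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\ell\ge1$ and let $r=2R\ell$. Let $\cA'(v)$ be the estimate at $v$ when \SBP\ is run on
$\Ball_r(v)$ alone. Storing each message $m_{x\to y}$ at $y$ makes \SBP\ an update scheme. Hence
$\P(\cA_R(u)\ne\cA'(u))\le C_2\,2^{-\ell}$ by Lemma~\ref{lem:restrict}. Both $\cA'(v)$ and
$\cB(v)$ are functions of $\Ball_r(v)$. Writing $\P_T$ for the law of $T_r$,
Lemma~\ref{lem:lln} gives
\begin{align}
Q_n(\cA_R)&\ge\P_T\big(\cA'(o)=\tau(o)\big)-C_2\,2^{-\ell}-o(1),\label{eq:lower}\\
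Q_n(\cB)&=\max_\pi\P_T\big(\pi^{-1}(\cB(o))=\tau(o)\big)+o(1).\label{eq:upper}
\end{align}

In $T_r$, condition on the shape, names, arrival times and seeds. Outside an event of probability
$o(1)$, no name or time is repeated. The conditioning then fixes the subtree $S$ of
Lemma~\ref{lem:tree}, and the joint law of the true and noisy labels on $S$ is proportional to
\eqref{eq:gibbs}. Thus $m_o=\mu_{S,o}$ is the posterior law of $\tau(o)$ given the noisy labels on
$S$. Among all functions of these noisy labels, its maximizer $\cA'(o)$ is the most likely to
equal $\tau(o)$. Since $S$ contains the $R$-ball at $o$, each $\pi^{-1}(\cB(o))$ is such a
function. Therefore \eqref{eq:lower} and \eqref{eq:upper} give
\[
\liminf_{n\to\infty}\big(Q_n(\cA_R)-Q_n(\cB)\big)\ge-C_2\,2^{-\ell}.
\]
Letting $\ell\to\infty$ completes the proof. \qed

\end{document}
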